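# Recovering Common Hubs from Many Small Samples: Minimax Rates and Sample-Size Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Common hubs are the variables that are highly connected in each of several Gaussian graphical models (GGMs). The JIC-HD method detects them through a minimax eigenspace. With sample covariances, its guarantee requires far more observations than variables in every sub-population. We determine how far this requirement can be lowered in the same model. Consider $K\ge2$ sub-populations, $n$ observations of $p$ variables from each, and hub separation $p^\beta$. The common eigenspace has known fixed dimension $s$, and each sub-population has at most $q$ individual spikes, with $q$ fixed. If $n\ge q$ and $Kn\ge(1+\eta)p$ for a fixed $\eta>0$, a leave-one-population-out estimator of the minimax eigenspace has error of order $\min\{1,p^{-\beta/4}\sqrt{1+(\log K)/n}\}$. This rate is optimal when $\log K\le p/(\log p)^2$. No estimator is uniformly consistent if $n<q$ or $Kn\le(1-\eta)p$. For fixed $n$ and $Kn/p\to\gamma\neq1$, common hubs that load on the common eigenspace can be recovered exactly if and only if $n\ge q$, $\gamma>1$ and $\log K=o(p^{\beta/2})$. Finally, for $s=1$, $\log K=o(p^{\beta/2})$ and $Kn\ge(1+\eta)p$, we show that JIC-HD with sample covariances has its own threshold at $n\asymp p^{1-\beta/2}$. Below it, JIC-HD can converge to an individual hub.

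## 1. Introduction

A Gaussian graphical model encodes conditional dependence through its precision matrix, and its hubs are the variables whose columns in that matrix are unusually large. When data come from several sub-populations, it is natural to ask which variables are hubs in all of them. Finer stratification gives more sub-populations and fewer observations from each, so it matters how small the individual samples can be.

Sánchez Gómez et al. (2025) showed that hubs produce spiked eigenvalues in the precision matrix. Building on this, Sánchez Gómez et al. (2026), henceforth SMZL, introduced the minimax eigenspace and its plug-in estimator, JIC-HD. With sample covariances and $n\ge p$, their Theorem 1 bounds the estimation error by a multiple of
$$\max\{\varepsilon_p,\ p^{-\beta/4},\ (p/n)^{1/4}\},\tag{1}$$
where $\varepsilon_p$ measures the overlap of individual eigenspaces. This bound vanishes only if $n\gg p$, however large $K$ is. Their general hub guarantee rules out false inclusions. Their exact recovery result further assumes $\beta>4/5$ and a condition that excludes individual spikes.

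Related work mostly concerns shared *leading* eigenspaces. Shi & Al Kontar (2024), Yang & Ma (2025) and Song et al. (2026) give upper and lower bounds in models with common and individual components. Liu & Weng (2026) give minimax rates for multi-task PCA when each sample size exceeds the effective rank. Worst-group PCA is studied by Samadi et al. (2018), Wang et al. (2025) and Fries et al. (2026). Closest in spirit to our results, Duchi et al. (2022) show that two observations per user can suffice to learn a subspace containing the users' means. Hubs, in contrast, are carried by the *bottom* eigenspaces of the covariance matrices. When $n\ll p$, almost all eigenvalues of each sample covariance are zero. Moreover, the SMZL model allows a single unknown sub-population to be the only one that distinguishes an individual hub from a common one.

Our contributions are three-fold. First, we find the minimax rate for the SMZL eigenspace when $\log K\le p/(\log p)^2$ and $Kn/p$ is bounded away from one. The rate involves neither $p/n$ nor $\varepsilon_p$, and the exact number of observations needed per sub-population is the bound $q$ on the number of individual spikes. Second, for fixed $n$, and again away from $Kn=p$, we characterize exact recovery of common hubs that load on the common eigenspace. Third, we show that JIC-HD and pooling both fall short of these limits, and for $s=1$ we locate the thresholds at which they fail.

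Section 2 describes the model, Section 3 the estimator, and Section 4 the results. Section 5 discusses what remains open. All proofs are in the appendices.

## 2. Hubs in Many Gaussian Graphical Models

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues are in *increasing* order, $\lambda_1\le\lambda_2\le\cdots$. An $s$-frame is a $p\times s$ matrix with orthonormal columns, and $d_F(V,W)=\|VV^\top-WW^\top\|_F$. We say that $M\ge g$ *on* a subspace if $x^\top Mx\ge g|x|^2$ for all $x$ in it.

We observe independent matrices $X_1,\dots,X_K\in\mathbb R^{n\times p}$, where $K\ge2$ and the rows of $X_k$ are i.i.d. $N_p(0,\Sigma_k)$. Let $\widehat\Sigma_k=X_k^\top X_k/n$ and $\widehat\Sigma=K^{-1}\sum_k\widehat\Sigma_k$. The minimax eigenspace of SMZL is spanned by
$$V^\#\in\operatorname*{argmin}_{s\text{-frames }W}\ \max_k\operatorname{tr}(W^\top\Sigma_kW).\tag{2}$$
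Our results hold for any choice of minimizer. We write $\widehat V^\#$ for any global minimizer of (2) with $\widehat\Sigma_k$ in place of $\Sigma_k$. This is JIC-HD with sample covariances and correctly specified $s$. The pooled estimator $\widehat V^{\rm pool}$ consists of the bottom $s$ eigenvectors of $\widehat\Sigma$.

### 2.1. Motivation

Let $\delta=p^{-\beta/2}$ and $s=1$, and consider
$$\Sigma_1=\operatorname{diag}(\delta,1,1,\dots,1),\qquad \Sigma_2=\dots=\Sigma_K=\operatorname{diag}(\delta,\delta/2,1,\dots,1).\tag{3}$$
Variable 1 is the common hub. Variable 2 is a hub everywhere except in the first sub-population, which is the only *witness* against it.

Informally, both standard estimators can lose this witness. Pooling gives it weight $1/K$, which is negligible once $1/K\ll\delta$. The maximum in (2) gives it full weight but can be overfitted. A perturbation of $e_2$ of squared length about $n/p$ lies in the kernel of $X_1$, and the other sub-populations hardly notice the change once $n/p\ll\delta$. Theorem 4 proves both failures. The remedy is to choose a small set of candidate directions before looking at the witness's data.

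### 2.2. The Model

Fix integers $s,q\ge1$, an exponent $\beta\in(0,1]$ and a constant $L$ that is sufficiently large in terms of $s$ and $q$. Put $S=s+q$ and $\delta=p^{-\beta/2}$.

**Assumption 1** (Spikes). *Each $\Sigma_k$ has $s+q_k$ eigenvalues in $[\delta/L,L\delta]$, where $0\le q_k\le q$. Its other eigenvalues lie in $[1,L]$.*

Let $P_k$ be the projection onto the eigenspace of the small eigenvalues, which we call the spike space.

**Assumption 2** (Hubs). *For all $k$ and $i$, either $(P_k)_{ii}\ge1/L$, in which case $i$ is a hub of sub-population $k$, or $(P_k)_{ii}\le L\delta^2$.*

**Assumption 3** (Decomposability). *We have $P_k=P_{J,k}+P_{I,k}$ for orthogonal projections of ranks $s$ and $q_k$. For all $k,\ell$, we have $\|P_{J,k}-P_{J,\ell}\|_F\le L\sqrt\delta$. For every $k$, some $\ell$ satisfies $\|P_{I,k}P_{I,\ell}\|\le1/2$.*

Let $\mathcal G$ be the class of families $(\Sigma_k)$ satisfying these assumptions, and let $\mathcal J$ be the set of variables that are hubs of every sub-population.

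Up to a common scale factor, these are Assumptions 1–3 of SMZL with explicit constants, and with $\varepsilon_p\to0$ relaxed to the bound $1/2$. Indeed, under Assumption 1 the weighted degree $|\Sigma_k^{-1}e_i|^2$ has order $1+p^\beta(P_k)_{ii}$. Assumption 2 therefore says that hubs and non-hubs are separated at rate $p^\beta$. Every example in our lower bounds satisfies the original assumptions with $\varepsilon_p=0$.

These assumptions do not force a common hub to load on the common eigenspace. For instance, if $f\perp e_i$ is a unit vector with entries $O(p^{-1/2})$, the orthogonal individual directions $(e_i\pm f)/\sqrt2$ both make $i$ a hub. For exact recovery we therefore use the subclass $\mathcal G_+\subset\mathcal G$ in which every $i\in\mathcal J$ satisfies $\max_k(P_{J,k})_{ii}\ge1/L$.

## 3. Methodology

We hold out each sub-population in turn. The remaining data propose $S$ candidate directions, and the held-out sample is used only along those directions. We keep the fit with the best eigenvalue score. The convention $\widehat\Sigma_0=0$ makes the pooled fit one of the competitors.

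---

**Algorithm 1.** Leave-one-population-out hub detection.

**Inputs:** $\widehat\Sigma_1,\dots,\widehat\Sigma_K$, the integers $s$ and $S$, and a threshold $\kappa$.

1. For $k=0,\dots,K$, let $\widehat\Sigma_{-k}=\widehat\Sigma-\widehat\Sigma_k/K$. Let $\Pi_k$ be the projection onto its bottom $S$ eigenvectors, with ties broken using $\widehat\Sigma_{-k}$ only.
2. Set $M_k=\widehat\Sigma_{-k}+\Pi_k\widehat\Sigma_k\Pi_k$ and $g_k=\min\{\lambda_{s+1}(M_k),\lambda_{S+1}(\widehat\Sigma_{-k})\}$.
3. Choose $\hat k$ maximizing $g_k$, and let $\widehat V$ consist of the bottom $s$ eigenvectors of $M_{\hat k}$.

**Outputs:** $\widehat V$ and $\widehat{\mathcal J}=\{i:(\widehat V\widehat V^\top)_{ii}\ge\kappa\}$.

---

We take $\kappa=1/(2L)$. The algorithm uses $O(K)$ eigendecompositions and does not solve the non-convex problem (2).

## 4. Theoretical Properties

Throughout, $\eta,\alpha\in(0,1)$ are fixed and $p$ is sufficiently large. Positive constants $c,C$ may depend on $s,q,L,\beta,\eta,\alpha$. They do not depend on $p$ or $K$, and they depend on $n$ only where $n$ is declared fixed. Define
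$$R=\min\left\{1,\ p^{-\beta/4}\sqrt{1+\frac{\log K}{n}}\right\}.$$

**Theorem 1** (Upper bound). *Suppose that $n\ge q$ and $Kn\ge(1+\eta)p$. For every family in $\mathcal G$,*
$$\mathbb P\{d_F(\widehat V,V^\#)\le CR\}\ge1-\alpha.$$
*If also $R\to0$, then $\mathbb P(\widehat{\mathcal J}\subseteq\mathcal J)\to1$ uniformly over $\mathcal G$, and $\mathbb P(\widehat{\mathcal J}=\mathcal J)\to1$ uniformly over $\mathcal G_+$.*

The bound (1) reaches $p^{-\beta/4}$ only when $n\gtrsim p^{1+\beta}$. Theorem 1 reaches it with $n$ of order $\log p$ and about $(1+\eta)p$ observations in total. The next result shows that the rate and both sample-size conditions are sharp.

**Theorem 2** (Lower bound). *Every estimator $\widetilde V$ satisfies the following.*

*(a) If $\log K\le p/(\log p)^2$, then $\sup_{\mathcal G_+}\mathbb P\{d_F(\widetilde V,V^\#)\ge cR\}\ge c$.*

*(b) If $n<q$ or $Kn\le(1-\eta)p$, then $\sup_{\mathcal G_+}\mathbb P\{d_F(\widetilde V,V^\#)\ge c\}\ge c$.*

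In particular, the factor involving $\log K$ is necessary. It arises because the witness can hide among the random extremes of the other samples. Once $Kn\ge(1+\eta)p$, adding sub-populations cannot improve the worst-case rate, and it eventually worsens it.

Recovering a set of variables could be easier than estimating an eigenspace. For fixed $n$, the two problems have the same thresholds.

**Theorem 3** (Exact recovery). *Fix $n$, and let $Kn/p\to\gamma\in[0,\infty]\setminus\{1\}$. Some estimator equals $\mathcal J$ with probability tending to one, uniformly over $\mathcal G_+$, if and only if*
$$n\ge q,\qquad\gamma>1,\qquad\log K=o(p^{\beta/2}).$$

For example, when $q=1$, a single observation from each of $\lceil1.01p\rceil$ sub-populations suffices. We now compare this with the two existing estimators.

**Theorem 4** (JIC-HD and pooling). *Suppose that $n\ge q$ and $Kn\ge(1+\eta)p$.*

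*(a) For every family in $\mathcal G$, with probability at least $1-\alpha$,*
$$d_F^2(\widehat V^\#,V^\#)\le C\delta\Big(1+\frac pn\Big)\Big(1+\frac{\log K}n\Big),\qquad d_F^2(\widehat V^{\rm pool},V^\#)\le CK\delta.$$

*(b) Let $s=1$ and $\log K=o(p^{\beta/2})$, and consider the family (3), in which $\mathcal J=\{1\}$. If $n=o(p^{1-\beta/2})$, then $d_F(\widehat V^\#,e_2)\to0$ in probability. If $K\gg p^{\beta/2}$, then $d_F(\widehat V^{\rm pool},e_2)\to0$ in probability.*

In part (b), any fixed influence threshold in $(0,1)$ selects exactly the individual hub, with probability tending to one. Both estimators are rotation equivariant, so the failure of the eigenspace estimates does not depend on (3) being diagonal.

For $s=1$, $\log K=o(p^{\beta/2})$ and $Kn\ge(1+\eta)p$, the results combine as follows.

| Estimator of $V^\#$ | Uniformly consistent if | Not uniformly consistent if |
|---|---|---|
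| Pooling | $K\ll p^{\beta/2}$ | $K\gg p^{\beta/2}$ |
| JIC-HD | $n\gg p^{1-\beta/2}$ | $n\ll p^{1-\beta/2}$ |
| Best possible (Algorithm 1) | $n\ge q$ | $n<q$ |

## 5. Discussion

The number of variables constrains the total sample size, while the number of individual spikes constrains each separate sample. The two counts have a classical noiseless analogue. Take $n$ generic vectors from each of $K$ subspaces whose sum has dimension $p-s$, each of codimension at most $q$ in that sum. By Rado's theorem on independent transversals (Rado, 1942), they span the sum whenever $n\ge q$ and $Kn\ge p-s$. Theorem 4 shows that this algebraic fact does not make the plug-in estimator stable, and Theorem 1 shows that holding out a sub-population does give stability.

We have not treated the window $Kn=(1+o(1))p$, a growing number of spikes, or unequal sample sizes. The necessity of $Kn\ge(1-o(1))p$ for recovering the hub *set* is proved only for fixed $n$. For growing $n$ the answer may differ, since related functionals can be estimated from sublinear samples (Kong & Valiant, 2018). Theorem 4 concerns the version of JIC-HD analyzed by SMZL, and does not cover the variant in their simulations that uses correlation matrices and an overestimated $s$.

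## A. Proofs of the Upper Bounds

We first show that one sub-population is a witness against every spurious direction. We then transfer this property to the data and bound the noise.

Let $V$ be an $s$-frame with $VV^\top=P_{J,1}$, and let $V^\perp$ be the orthogonal complement of its span. Write $\bar\Sigma$ and $\bar P$ for the averages of $\Sigma_k$ and $P_k$. Note that $\Sigma_k\succeq I-P_k$.

### A.1. Useful Tools

**Lemma 1.** *There are a constant $\tau>0$ and an index $\ell$ such that:*

*(i) $\operatorname{tr}(V^\top\Sigma_kV)\le C\delta$ for all $k$;*

*(ii) every unit $x\in V^\perp$ with $x^\top\bar\Sigma x<\tau$ satisfies $x^\top\Sigma_\ell x\ge1/2$;*

*(iii) $\bar\Sigma\ge\tau$ on a subspace of codimension at most $q$ in $V^\perp$.*

*Proof.* Part (i) follows from $\Sigma_k\preceq L\delta I+L(I-P_{J,k})$ and Assumption 3.

Let $\theta=1/(2048S)$ and $\tau=\theta^2$. Let $T$ project onto the eigenvectors of $\bar P$ with eigenvalues at least $1-\theta$. Since $\operatorname{tr}\bar P\le S$, the rank of $T$ is at most $2S$. Hence
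$$\frac1K\sum_k\|(I-P_k)T\|_F^2=\operatorname{tr}\{T(I-\bar P)\}\le2S\theta,$$
so $\|(I-P_j)T\|\le1/32$ for some $j$. Choose $\ell$ with $\|P_{I,j}P_{I,\ell}\|\le1/2$.

For $x$ as in (ii), we have $\theta|(I-T)x|^2\le x^\top(I-\bar P)x<\theta^2$. Thus $|(I-P_j)x|\le1/16$. Also $|P_{J,k}x|\le L\sqrt\delta\le1/32$ for all $k$. It follows that
$$|P_\ell x|\le|P_{J,\ell}x|+|P_{I,\ell}P_{I,j}x|+|x-P_{I,j}x|\le\tfrac1{32}+\tfrac12+\tfrac3{32}=\tfrac58.$$
Therefore $x^\top\Sigma_\ell x\ge1-25/64$, which proves (ii).

The compression of $\bar P$ to $V^\perp$ has trace at most $q+L^2\delta\le q+1/2$. Its $(q+1)$-th largest eigenvalue is therefore at most $1-1/(2q+2)\le1-\tau$. This proves (iii). ∎

**Lemma 2.** *Let $M\succeq0$ and let $W$ be an $s$-frame.*

*(a) If $M\ge g$ on $V^\perp$, then $g\,d_F^2(W,V)\le4\operatorname{tr}(W^\top MW)+4\operatorname{tr}(V^\top MV)$.*

*(b) If $W$ consists of bottom eigenvectors of $M$, then $\lambda_{s+1}(M)\,d_F^2(W,V)\le2\operatorname{tr}(V^\top MV)$.*

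*Proof.* For (a), let $D=W-VV^\top W$. Then $d_F^2(W,V)=2\|D\|_F^2$ and
$$\sqrt g\,\|D\|_F\le\|M^{1/2}D\|_F\le\|M^{1/2}W\|_F+\|M^{1/2}V\|_F.$$
For (b), use $M\succeq\lambda_{s+1}(M)(I-WW^\top)$. ∎

Apply part (a) with $M=\bar\Sigma+\Sigma_\ell$, $g=\tau$ and $W=V^\#$. Optimality of $V^\#$ and Lemma 1(i) give
$$d_F(V^\#,V)\le C\sqrt\delta.\tag{4}$$
It therefore suffices to prove the upper bounds with $V$ in place of $V^\#$.

### A.2. Curvature of the Sample Matrices

The next proof adapts the sphere-splitting argument for smallest singular values (Litvak et al., 2005) to rows with different, nearly singular covariances.

**Lemma 3.** *Let $Y$ have $N\ge(1+\eta/2)p$ independent rows, each distributed as $N_p(0,\Sigma_k)$ for some $k$. Let $\Gamma=\mathbb EY^\top Y/N$. For each fixed $u\in(0,1)$ there is $c_u>0$ such that, with probability $1-o(1)$, every unit $x$ with $x^\top\Gamma x\ge u$ satisfies $|Yx|^2\ge c_uN$.*

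*Proof.* For unit $x,y$, the variable $y^\top Yx$ is centered Gaussian with variance at most $L$. A union bound over $1/4$-nets gives $\|Y\|\le8\sqrt{LN}$ with probability $1-o(1)$. We work on this event.

Put $\rho=\sqrt{u/L}/38$. Call a unit vector *near* if it is within $\rho$ of the spike space of some row, and *far* otherwise.

The unit balls of these spike spaces have a joint $\rho$-net of size at most $N(3/\rho)^S$. For each net point $y$, the coordinates of $Yy$ are independent Gaussians with variances at most $L$. By Gaussian concentration and a union bound, with probability $1-o(1)$ all net points satisfy $|Yy|/\sqrt N\ge|\Gamma^{1/2}y|-\rho$. A near vector $x$ is within $2\rho$ of the net. If also $x^\top\Gamma x\ge u$, then
$$|Yx|/\sqrt N\ge\sqrt u-2\rho\sqrt L-\rho-16\rho\sqrt L\ge\sqrt u/2.$$

For a far vector $x$, every coordinate of $Yx$ has variance at least $\rho^2$. Bounding its density by $(2\pi\rho^2)^{-N/2}$ gives
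$$\mathbb P\{|Yx|\le16\epsilon\sqrt{LN}\}\le(C\epsilon/\rho)^N.$$
The set of far vectors contains an $\epsilon$-net of itself with at most $(3/\epsilon)^p$ points. Since $N\ge(1+\eta/2)p$, the union bound tends to zero for a small enough constant $\epsilon$. The bound on $\|Y\|$ then gives $|Yx|\ge8\epsilon\sqrt{LN}$ for all far $x$. ∎

**Lemma 4.** *Let $n\ge q$, $Kn\ge(1+\eta)p$ and $K_0=\max\{4/\eta,2L/\tau\}$. The following holds with probability at least $1-\alpha/2$.*

*If $K\le K_0$, then $\widehat\Sigma\ge c$ on $V^\perp$. If $K>K_0$, then $\lambda_{S+1}(\widehat\Sigma_{-\ell})\ge c$, $M_\ell\ge c$ on $V^\perp$, and*
$$\widehat\Sigma_\ell+(1+p/n)\widehat\Sigma_{-\ell}\ge c\quad\text{on }V^\perp.\tag{5}$$

*Proof.* If $K\le K_0$, Lemma 1(ii) gives $\bar\Sigma\ge\min\{\tau,1/(2K_0)\}$ on $V^\perp$, and Lemma 3 applies.

Let $K>K_0$. Removing $X_\ell$ leaves at least $(1+\eta/2)p$ rows, whose average covariance is at least $\bar\Sigma-(\tau/2)I$. By Lemma 3, with probability $1-o(1)$, all unit vectors satisfy
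$$x^\top\bar\Sigma x\ge\tau\ \Longrightarrow\ x^\top\widehat\Sigma_{-\ell}x\ge c_1.\tag{6}$$
Condition on the data other than $X_\ell$, and assume (6). Let $B$ be the compression of $\widehat\Sigma_{-\ell}$ to $V^\perp$. Lemma 1(iii) and the Courant–Fischer theorem give $\lambda_{S+1}(\widehat\Sigma_{-\ell})\ge c_1$ and $\lambda_{q+1}(B)\ge c_1$.

Let $E\subset V^\perp$ be spanned by the eigenvectors of $B$ with eigenvalues below $c_2=c_1/(16L)$. Then $\dim E\le q$. A unit $x\in E$ satisfies $x^\top\Sigma_\ell x\ge1/2$, by (6) and Lemma 1(ii). It also satisfies $|(I-\Pi_\ell)x|^2\le c_2/c_1$. Hence, for both $Q=I$ and $Q=\Pi_\ell$,
$$|\Sigma_\ell^{1/2}Qx|\ge2^{-1/2}-1/4>1/4.$$

Put $A=X_\ell Q/\sqrt n$. Since $X_\ell$ is independent of $(E,Q)$, the smallest singular value of $A$ on $E$ stochastically dominates $\sigma_{\min}(G)/(4\sqrt n)$, where $G$ is an $n\times q$ standard Gaussian matrix. For each $n\ge q$, the variable $\sigma_{\min}(G)/\sqrt n$ is almost surely positive, and it tends to one as $n\to\infty$. Moreover, $\mathbb E\|A\|^2\le SL$ for $Q=\Pi_\ell$, and $\mathbb E\|A\|^2\le C(1+p/n)$ for $Q=I$.

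Thus there is a constant $b>0$ such that, with conditional probability at least $1-\alpha/4$, both choices of $A$ satisfy $|Ax|\ge b|x|$ on $E$ and obey these norm bounds up to a constant factor.

Write $x\in V^\perp$ as $x_E+x'$, with $x_E\in E$ and $x'\perp E$. Then $c_2|x'|^2\le x^\top\widehat\Sigma_{-\ell}x$ and $b|x_E|\le|Ax|+\|A\||x'|$. Consequently,
$$|x|^2\le C\{|Ax|^2+(1+\|A\|^2)\,x^\top\widehat\Sigma_{-\ell}x\}.$$
The choice $Q=\Pi_\ell$ gives the bound on $M_\ell$, and $Q=I$ gives (5). ∎

### A.3. Proofs of Theorems 1 and 4(a)

Suppose that each $W_k$ is independent of $X_k$. Given $W_k$, the variable $\operatorname{tr}(W_k^\top\widehat\Sigma_kW_k)$ equals $\operatorname{tr}(W_k^\top\Sigma_kW_k)$ times a convex combination $U$ of $\chi_n^2/n$ variables. Jensen's inequality gives $\mathbb Ee^{nU/4}\le2^{n/2}$. By Markov's inequality and a union bound, with probability at least $1-\alpha/2$, for all $k$,
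$$\operatorname{tr}(V^\top\widehat\Sigma V)\le C\delta,\qquad\operatorname{tr}(W_k^\top\widehat\Sigma_kW_k)\le C\Big(1+\frac{\log K}n\Big)\operatorname{tr}(W_k^\top\Sigma_kW_k).\tag{7}$$

*Proof of Theorem 1.* Take $W_k=\Pi_kV$. Lemma 4 and Courant–Fischer show that $g_0\ge c$ or $g_\ell\ge c$, so $g_{\hat k}\ge c$. If $k=\hat k\ne0$, then
$$\|(I-\Pi_k)V\|_F^2\le\operatorname{tr}(V^\top\widehat\Sigma_{-k}V)/g_k\le C\delta.$$
Together with Lemma 1(i) and $\|\Sigma_k\|\le L$, this gives $\operatorname{tr}(W_k^\top\Sigma_kW_k)\le C\delta$. Whether or not $\hat k=0$, (7) therefore yields
$$\operatorname{tr}(V^\top M_{\hat k}V)\le C\delta\{1+(\log K)/n\}.$$
Lemma 2(b), the trivial bound $d_F\le\sqrt{2s}$ and (4) prove the first claim.

If $R\to0$, then $\max_k\|\widehat V\widehat V^\top-P_{J,k}\|\to0$ in probability, uniformly over $\mathcal G$, because $\alpha$ is arbitrary. Each $i\notin\mathcal J$ has $(P_{J,k})_{ii}\le L\delta^2$ for some $k$. In $\mathcal G_+$, each $i\in\mathcal J$ has $(P_{J,k})_{ii}\ge1/L$ for some $k$. The threshold $1/(2L)$ separates these cases. ∎

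*Proof of Theorem 4(a).* Take $W_k=V$ in (7). The sample objective in (2) is then at most $C\delta\{1+(\log K)/n\}$ at $V$, and hence also at $\widehat V^\#$. Apply Lemma 2(a). If $K\le K_0$, use $M=\widehat\Sigma$ and $g=c$. Otherwise use $M=\widehat\Sigma_\ell+\widehat\Sigma_{-\ell}$ and $g=c/(1+p/n)$, as (5) allows.

For pooling, $1+p/n\le2K$, so Lemma 4 gives $\widehat\Sigma\ge c/K$ on $V^\perp$ in both cases. Now apply Lemma 2(b). ∎

## B. Proofs of the Lower Bounds

### B.1. Useful Tools

The *overlap* of two probability laws is the integral of the minimum of their densities. Suppose two priors on $\mathcal G_+$ give data laws with overlap at least $a$. If their targets are always at least $2\Delta$ apart, every estimator has error at least $\Delta$ with probability at least $a/2$ at some family. The same holds for errors in $\mathcal J$ when the two priors have different common hub sets.

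The next lemma is a standard truncated second moment argument; see Ingster & Suslina (2003) for the method.

**Lemma 5.** *Suppose $\mathsf P_\pm\{d\mathsf P_\pm/d\mathsf Q\le\sqrt K\}\ge a$. Draw $K$ independent samples, one at a uniformly random position from $\mathsf P_\pm$ and the others from $\mathsf Q$. The two resulting joint laws have overlap at least $a-2K^{-1/4}$.*

*Proof.* Let $r_\pm=d\mathsf P_\pm/d\mathsf Q$. Relative to $\mathsf Q^{\otimes K}$, the joint densities are at least
$$U_\pm=\frac1K\sum_kr_\pm(X_k)\mathbf 1\{r_\pm(X_k)\le\sqrt K\}.$$
Each $U_\pm$ has mean at least $a$ and variance at most $K^{-1/2}$. Hence $\mathbb E\min(U_+,U_-)\ge a-2K^{-1/4}$. ∎

**Lemma 6.** *Let $z$ be centered Gaussian with covariance eigenvalues in $[1/4,8]$. Let $y=Bz+\sqrt\delta\,\xi$, where $y$ has one or two coordinates, $\|B\|\le1$, and $\xi$ is independent standard Gaussian. The covariance of $(y,z)$ has $\dim y$ eigenvalues of order $\delta$, and its other eigenvalues have order one. Its spike projection is within $O(\delta)$ of the projection $P^\circ$ onto $\{(a,-B^\top a)\}$. The diagonal of $P^\circ$ is at least $1/2$ at each $y_j$, and at most $|Be_i|^2$ at $z_i$. The implied constants are absolute.*

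*Proof.* The covariance is $T\operatorname{diag}(\delta I,\operatorname{Cov}z)T^\top$ with $T=\left(\begin{smallmatrix}I&B\\0&I\end{smallmatrix}\right)$, and $\|T\|,\|T^{-1}\|\le2$. This gives the eigenvalues. Setting $\delta=0$ changes the matrix by $\delta$ in norm and makes the range of $P^\circ$ its kernel, so the Davis–Kahan theorem gives the projection bound. The diagonal bounds follow from $|a|^2\le|(a,-B^\top a)|^2\le2|a|^2$. ∎

We multiply all covariances in a construction that uses Lemma 6 by one absolute constant, so that Assumption 1 holds. If $|Be_i|=O(p^{-1/2})$, then $z_i$ is a non-hub, because $p^{-1/2}\le\delta$.

Outside Section B.2, we describe the constructions for $s=1$. For general $s$, append $s-1$ independent variables of variance $\delta$ to every sub-population. In each construction, some sub-population has a single spike vector $v$, and $v$ is within $O(\sqrt\delta)$ of every spike space. Taking $P_{J,k}$ to project onto $P_kv$ then verifies Assumption 3 and the condition defining $\mathcal G_+$, since that sub-population has no individual component. By (4), $d_F(V^\#,v)\le C\sqrt\delta$.

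### B.2. The Term $p^{-\beta/4}$

For $0<\epsilon\le\delta/8$ and $k\ge2$, let
$$\Sigma_1=\operatorname{diag}(\tfrac\delta4I_s,I),\qquad\Sigma_k^\pm=\operatorname{diag}(\tfrac\delta2I_s,\tfrac\delta4,I)\mp\epsilon(e_1e_{s+1}^\top+e_{s+1}e_1^\top).$$
Both families belong to $\mathcal G_+$, with common space $\operatorname{span}(e_1,\dots,e_s)$.

For a rank-$s$ projection $P$, put $t=\sum_{i>s}P_{ii}$. Then $\operatorname{tr}(P\Sigma_1)=\delta(s-t)/4+t$, which increases strictly in $t$. Since $P_{1,s+1}^2\le P_{s+1,s+1}(1-P_{s+1,s+1})$, for $t\le1/2$ we have
$$\operatorname{tr}(P\Sigma_k^\pm)\ge\delta s/2-\delta t/4-2\epsilon\sqrt{t(1-t)}.$$
The right side decreases strictly in $t$. Equality requires $P_{1,s+1}=\pm\sqrt{t(1-t)}$, and it is attained by replacing $e_1$ in the common space with $\sqrt{1-t}\,e_1\pm\sqrt t\,e_{s+1}$.

The two functions of $t$ cross where $t+2\epsilon\sqrt{t(1-t)}=\delta s/4$, at a point $t_*\in[\delta s/8,\delta s/4]$. Every solution of (2) therefore has $P_{1,s+1}=\pm\sqrt{t_*(1-t_*)}$. The two targets are at least $c\sqrt\delta$ apart, while the overlap of the data laws tends to one as $\epsilon\to0$. This proves Theorem 2(a) when $\log K\le A'n$, for any constant $A'$.

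### B.3. The Term Involving $\log K$

Assume $A'n<\log K\le p/(\log p)^2$, where $A'$ is a large constant. Put
$$\sigma^2=\max\{214\,n/\log K,\ 16\delta\},\qquad t=\sqrt\delta/\sigma,\qquad d=p-s-1.$$
Then $cR\le t\le1/4$, and $\sigma$ is as small as we wish when $A'$ and $p$ are large.

Let $y_1,y_2$ be the coordinates along $a_1=(e_1+e_2)/\sqrt2$ and $a_2=(e_1-e_2)/\sqrt2$. Let $z\sim N_d(0,I)$ be the remaining variables. We use two kinds of sub-population.

- An *ordinary* sub-population draws its own parameter $w$ uniformly from $[-1,1]^d$. It has $y_1=\sqrt\delta\,\xi_1$ and $y_2=\sigma w^\top z/\sqrt d+\sqrt\delta\,\xi_2$.
- The *witness* has $y_2\sim N(0,1)$ independent of $z$, and $y_1=\pm ty_2+\sqrt\delta\,\xi_1$.

There is one witness, at a uniformly random position. Up to $O(\delta)$, its spike direction is $a_1\mp ta_2$. An ordinary spike space contains, up to $O(\delta)$, the vector $a_1\mp t(a_2-\sigma w/\sqrt d)$. These two vectors differ by at most $t\sigma=\sqrt\delta$. Variables 1 and 2 are hubs in all sub-populations, so the families belong to $\mathcal G_+$. By (4), the two targets are at least $t-C\sqrt\delta\ge t/2$ apart.

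Let $\mathsf Q$ be the law of an ordinary sample, with $w$ integrated out, and let $\mathsf P_\pm$ be the law of the witness's sample. Write a sample as $(\mathbf y_1,\mathbf y_2,Z)$, with $\mathbf y_j\in\mathbb R^n$. Let $f_Z$ be the density of $\sigma Zw/\sqrt d+\sqrt\delta\,\xi$ given $Z$. Comparing Gaussian densities gives
$$\log\frac{d\mathsf P_\pm}{d\mathsf Q}\le\frac{|\mathbf y_1|^2}{2\delta}-\log f_Z(\mathbf y_2).\tag{8}$$

Let $m=(\sqrt d/\sigma)Z^+\mathbf y_2$, where $Z^+$ is the pseudoinverse. With $\mathsf P_\pm$-probability at least $1/2$, all of the following hold:

- The singular values of $Z$ lie in $[\sqrt d/2,2\sqrt d]$. This fails with probability $o(1)$, since $n=o(d)$.
- We have $|\mathbf y_2|^2\le8n$ and $|\mathbf y_1|^2\le16n\delta/\sigma^2$. By Markov's inequality, this fails with probability at most $1/4$.
- We have $\max_i|m_i|\le3|m|\sqrt{(\log d)/d}$. This fails with probability $o(1)$, since the direction of $m$ is uniform.

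On this event, $|m|^2\le32n/\sigma^2\le\log K$. The restriction on $K$ then gives $\max_i|m_i|\le1/3$.

We now bound $f_Z(\mathbf y_2)$ from below. Let $w'$ have independent coordinates with densities $(1+3m_ix)/2$ on $[-1,1]$. Then $\mathbb Ew'=m$. Bounding relative entropy by $\chi^2$-divergence in each coordinate gives $\mathrm{KL}(w'\|w)\le3|m|^2$. The vector $Y'=\sigma Zw'/\sqrt d+\sqrt\delta\,\xi$ has mean $\mathbf y_2$ and covariance at most $5I$. Its differential entropy $H(Y')$ is therefore at most $(n/2)\log(10\pi e)\le3n$.

Linear images and convolutions of log-concave laws are log-concave (Prékopa, 1973), so $-\log f_Z$ is convex. Jensen's inequality and data processing give
$$-\log f_Z(\mathbf y_2)\le\mathbb E\{-\log f_Z(Y')\}=H(Y')+\mathrm{KL}(Y'\|f_Z)\le3n+3|m|^2.$$
The right side of (8) is thus at most $107n/\sigma^2\le\frac12\log K$. Lemma 5 gives overlap at least $1/2-2K^{-1/4}\ge1/4$. This completes the proof of Theorem 2(a). ∎

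### B.4. Fewer Than $q$ Observations per Sub-population

Let $n<q$. Take $\Sigma_k=\operatorname{diag}(\delta I_{n+2},I)$ for $k\ge2$, so that $q_k=n+1\le q$. Take $\Sigma_1=I-(1-\delta)vv^\top$.

Put $T_+=\{1,\dots,n+1\}$ and $T_-=\{2,\dots,n+2\}$. Under prior $\pm$, draw $v$ uniformly among unit vectors supported on $T_\pm$ whose entries there have magnitude at least $c_0$. For $L\ge c_0^{-2}$, the common hub set is $T_\pm$. The two targets are at least $c_0^2-C\sqrt\delta$ apart.

Relative to the standard Gaussian law, $X_1$ has density
$$\mathbb E_v\left[\delta^{-n/2}\exp\{-(\delta^{-1}-1)|X_1v|^2/2\}\right].$$
Under the standard Gaussian law, the $n\times(n+1)$ submatrix with columns $T_\pm$ almost surely has a unit kernel vector $v_\pm$ with no zero entry. Choose $c_0,C_0$, depending only on $q$, so that the following event has probability at least $1/2$: all entries of $v_+$ and $v_-$ have magnitude at least $2c_0$, and the first $n+2$ columns of $X_1$ form a matrix of norm at most $C_0$.

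On this event, the cap of radius $\sqrt\delta$ around $v_\pm$ has prior mass at least $c\delta^{n/2}$, since the sphere has dimension $n$. On this cap, $|X_1v|^2\le C_0^2\delta$. Both densities are therefore at least $ce^{-C_0^2/2}$ on the event. The other samples have the same law under both priors, so the overlap is bounded below. This proves Theorem 2(b) for $n<q$, and it also rules out exact hub recovery. ∎

### B.5. Fewer Than $p$ Observations in Total

Let $N=Kn\le(1-\eta)p$ and $d=p-s$. Give every sub-population the same law, with $z\sim N_d(0,I)$ and $y=w^\top z/\sqrt d+\sqrt\delta\,\xi$. Draw the shared parameter $w$ uniformly from $[-1,1]^d$.

Reveal the $N\times d$ design matrix $Z$ and the noiseless vector $Zw$, from which the data can be simulated. Given $Z$, this amounts to revealing the projection of $w$ onto the row space. That projection has norm at most $\sqrt d$. Let $b_j$ be the volume of a ball of radius $\sqrt d$ in $\mathbb R^j$. Integrating the Gaussian density over this ball gives $b_j\le(2\pi)^{j/2}e^{d/2}$. By Fubini's theorem, any estimator $\widetilde w$ satisfies
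$$\mathbb P\{|\widetilde w-w|\le\rho\sqrt d\mid Z\}\le2^{-d}b_Nb_{d-N}\rho^{d-N}\le C^d\rho^{\eta d/2}\qquad(0<\rho<1).$$
This tends to zero for a small constant $\rho$.

By Lemma 6 and (4), the target is within $C\sqrt\delta$ of the projection $P^\circ$ onto $(1,-w/\sqrt d)$. We have $P^\circ_{11}\ge1/2$ and $w_i/\sqrt d=-P^\circ_{i+1,1}/P^\circ_{11}$. An eigenspace estimate with sufficiently small constant error would therefore estimate $w$ to within $\rho\sqrt d$. This completes the proof of Theorem 2(b). ∎

### B.6. Proof of Theorem 3

Sufficiency follows from Theorem 1, and Section B.4 shows that $n\ge q$ is necessary. Two conditions remain. Here $n$ is fixed.

*The condition on $\log K$.* Suppose $\delta\log K\ge c_0>0$ along a subsequence. Give ordinary sub-populations the covariance $\operatorname{diag}(\delta,\delta,I)$. Give one randomly placed witness the covariance $\operatorname{diag}(\delta,1,I)$ or $\operatorname{diag}(1,\delta,I)$. The common hub is then variable 1 or variable 2, respectively.

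Let $a\in\mathbb R^n$ be the witness's observations of the variable whose variance was raised. The likelihood ratio against an ordinary sample is at most $e^{|a|^2/(2\delta)}$. This is at most $\sqrt K$ when $|a|^2\le c_0$, an event of fixed positive probability. Lemma 5 rules out exact recovery.

*The condition on $\gamma$.* Suppose $N=Kn\le(1-\eta)p$, and let $d=p-s-1$. Draw $w_1,w_2$ independently from the product law $\mu$ whose coordinates have density $\cos^2(\pi x/2)$ on $[-1,1]$. In all sub-populations, let $z\sim N_d(0,I)$ and
$$y_j=w_j^\top z/\sqrt{2d}+\sqrt\delta\,\xi_j,\qquad j=1,2.$$
In sub-population 1 only, add independent $N(0,1)$ noise to $y_2$ under the first prior, and to $y_1$ under the second. Apply Lemma 6 to this sub-population, counting the noisy variable among the regressors. The families belong to $\mathcal G_+$, and the common hub is variable 1 or variable 2, respectively.

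Write $\mathcal A(f,g)=\int\sqrt{fg}$ for the Hellinger affinity. Given the $N\times d$ design $Z$, the two data laws are $f\otimes g$ and $g\otimes f$. Here $f$ is the density of $Zw_1/\sqrt{2d}+\sqrt\delta\,\xi$, and $g$ is the mixture of its translates by $(a,0)$ with $a\sim N_n(0,I)$.

Translating by $(a,0)$ has the same effect as translating $w_1$ by $m=\sqrt{2d}\,Z^+(a,0)$. With probability $1-o(1)$, the smallest singular value of $Z$ is at least $c\sqrt d$, and then $|m|\le C|a|$.

The square root of the coordinate density has a derivative of squared $L^2$ norm $\pi^2/4$. A shift by $m_i$ therefore reduces the coordinate affinity from one by at most $\pi^2m_i^2/8$. Hence $\mathcal A(\mu,\mu(\cdot-m))\ge1-\pi^2|m|^2/8$, which is at least $1/2$ when $|a|\le c$. By concavity of the affinity and data processing,
$$\mathcal A(f,g)\ge\tfrac12\,\mathbb P(|a|\le c)>0.$$
The two data laws have affinity $\mathbb E_Z\mathcal A(f,g)^2$, which is bounded below. Their overlap is at least half the square of this affinity, so exact recovery is impossible. ∎

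## C. Proof of Theorem 4(b)

We show that the first sub-population changes the optimal sample objective only by a factor $1+o_{\mathbb P}(1)$, and that all near-minimizers without it are close to $\pm e_2$.

In both regimes $K\to\infty$, so eventually $(K-1)n\ge(1+\eta/2)p$. For $k\ge2$, write $X_k=G_k\Sigma_2^{1/2}$ with $G_k$ standard Gaussian. Define a random norm $\nu$ by
$$\nu(y)^2=\max_{k\ge2}\frac{|G_ky|^2}n\quad\text{for JIC-HD},\qquad\nu(y)^2=\sum_{k\ge2}\frac{|G_ky|^2}{Kn}\quad\text{for pooling}.$$
The objective without the first sub-population is $F(x)=\nu(\Sigma_2^{1/2}x)^2$.

*Step 1: the objective without the witness.* The smallest singular value bound for rectangular Gaussian matrices gives $\nu(y)\ge c|y|$ for all $y$, with probability $1-o(1)$. On this event the dual norm $h(\theta)=\max_{y\ne0}\theta^\top y/\nu(y)$ is $(1/c)$-Lipschitz. Also $h(e_2)^{-2}\le\nu(e_2)^2=O_{\mathbb P}(\log K)$.

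The law of $h$ is rotation invariant. For a fixed unit $\theta$, the pair $(h(\theta),h(e_2))$ thus has the law of $(h(O\theta),h(Oe_2))$, where $O$ is an independent Haar rotation. Given $h$, the latter two variables have the same mean. Their variances are $O(1/p)$ by the Poincaré inequality on the sphere. Hence
$$h(\theta)/h(e_2)=1+O_{\mathbb P}\big(\sqrt{(\log K)/p}\big)=1+o_{\mathbb P}(1).$$
The maximum of a norm on a unit circle is at most $(1-\epsilon)^{-1}$ times its maximum on an $\epsilon$-net. Therefore $h(\theta)\le(1+o_{\mathbb P}(1))h(e_2)$ uniformly over unit $\theta\in\operatorname{span}(e_1,e_2)$.

Put $m=\delta/\{2h(e_2)^2\}$. Then $m\ge c\delta$ with probability $1-o(1)$, and $m=O_{\mathbb P}(\delta\log K)=o_{\mathbb P}(1)$. By duality, simultaneously for all $x$,
$$F(x)\ge(1-o_{\mathbb P}(1))\,m\,(2x_1^2+x_2^2),\qquad F(x)\ge c\sum_{i>2}x_i^2.\tag{9}$$
If $y$ attains $h(e_2)$, let $x^\circ$ be the unit vector proportional to $\Sigma_2^{-1/2}y$. Then $F(x^\circ)=m(x_2^\circ)^2\le m$, and $x^\circ$ is independent of $X_1$.

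*Step 2: adding the witness.* The pooled objective at $x^\circ$ is at most $m+O_{\mathbb P}(1/K)$. This is $(1+o_{\mathbb P}(1))m$ when $K\delta\to\infty$.

For JIC-HD, let $Z$ consist of the last $p-2$ columns of $X_1$, and put $z=(0,0,-Z^+X_1x^\circ)$. Then $X_1(x^\circ+z)=0$. Since $n=o(p)$, we have $|z|^2=O_{\mathbb P}(n/p)$.

The vector $z$ lies in the $n$-dimensional row space of $Z$, which is independent of all $G_k$. The restrictions of the $G_k$ to this space have maximal squared norm $O_{\mathbb P}(n+\log K)$. As $\Sigma_2^{1/2}z=z$, we obtain
$$F(z)=O_{\mathbb P}\{(n+\log K)/p\}=o_{\mathbb P}(\delta).$$
Here we used $n=o(\delta p)$, $\log K=o(1/\delta)$ and $1/\delta\le\delta p$. Since $\sqrt F$ is a norm, the full JIC-HD objective at $(x^\circ+z)/|x^\circ+z|$ is at most $(1+o_{\mathbb P}(1))m$.

*Step 3: conclusion.* Each full objective dominates $F$. Its minimizer $\hat x$ therefore satisfies $F(\hat x)\le(1+o_{\mathbb P}(1))m$. By (9),
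$$\sum_{i>2}\hat x_i^2=o_{\mathbb P}(1),\qquad2\hat x_1^2+\hat x_2^2\le1+o_{\mathbb P}(1).$$
Since $|\hat x|=1$, it follows that $\hat x_1^2\to0$ and $\hat x_2^2\to1$ in probability. ∎
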